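\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\x}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Entropy power inequalities for qudits with a quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Audenaert, Datta and Ozols proved an entropy power inequality (EPI) for two independent qudits combined by a partial swap of transmissivity $a$, and asked for a conditional version. We prove that
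$$H(C|E)\ \ge\ a\,H(A|E)+(1-a)\,H(\sigma)$$
when the first input $A$ is arbitrarily entangled with a quantum memory $E$ and the second input is an independent qudit in any state $\sigma$. The inequality holds in every dimension, and it extends to $n$ entangled qudits, each mixed with its own independent noise qudit. We obtain analogues for sandwiched R\'enyi entropies of order $0<\alpha\le2$, and show that these fail for $2<\alpha<3$. As consequences, the partial swap channel contracts the relative entropy to its fixed point by the factor $a$, uniformly in the number of qudits and in the memory, and the known bound on its Holevo capacity becomes a strong converse bound on its classical capacity. When both inputs have independent quantum memories, we prove a majorization relation for the conditional states and exact EPIs for the conditional collision entropy and min-entropy. For the von Neumann entropy with two memories we prove the EPI up to an error of at most one bit, independent of all dimensions. The error is absent if one input is pure, if one memory is classical, or if both memories are maximally mixed. We do not settle whether it is always absent.
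\end{abstract}

\section{Introduction}

Shannon's entropy power inequality~\cite{Shannon}, in its linear form, says that mixing two independent signals yields at least the weighted average of their entropies. It is useful in coding theory because it remains true for long blocks of correlated symbols. The passage from one symbol to a block goes through the chain rule, and so requires an inequality for \emph{conditional} entropies. For quantum signals the conditioning system is itself quantum, and the conditional inequality cannot be obtained by averaging the unconditional one.

\subsubsection*{Conditional EPIs for continuous variables}

K\"onig and Smith~\cite{KS14} proved a quantum EPI for bosonic fields mixed at a beamsplitter; see also~\cite{DMG14}. K\"onig~\cite{Koenig} considered two independent inputs $A$ and $B$, entangled with memories $E$ and $F$, and showed for Gaussian states that the output $C$ obeys
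\begin{equation}\label{eq:cEPI}
  H(C|EF)\ \ge\ a\,H(A|E)+(1-a)\,H(B|F).
\end{equation}
His application, a bound on the entanglement-assisted capacity, concerns the case in which $B$ is noise and has no memory. De Palma and Trevisan~\cite{DT18} removed the assumption of Gaussianity. These proofs follow the entropy along a heat flow that is compatible with the beamsplitter.

\subsubsection*{EPIs for qudits}

Audenaert, Datta and Ozols~\cite{ADO} replaced the beamsplitter by a partial swap of two $d$-level systems. Their addition rule is
\begin{equation}\label{eq:ADOrule}
  \rho\boxplus_a\sigma=a\rho+(1-a)\sigma-i\sqrt{a(1-a)}\,[\rho,\sigma],
\end{equation}
and they derived a family of EPIs from the majorization relation
\begin{equation}\label{eq:ADOmaj}
  \lambda(\rho\boxplus_a\sigma)\prec a\lambda(\rho)+(1-a)\lambda(\sigma)
\end{equation}
between the spectra. A shorter proof of~\eqref{eq:ADOmaj} is due to Carlen, Lieb and Loss~\cite{CLL}. These results concern one qudit per input. Accordingly, their application to the channel $\E_{a,\sigma}(\rho):=\rho\boxplus_a\sigma$ is limited to product-state codes.

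The first open question of~\cite{ADO} is whether a conditional EPI holds for qudits. Jeong, Lee and Jeong~\cite{JLJ} proved a version in which both memories are measured, so that~\eqref{eq:ADOmaj} applies to each outcome. They left unmeasured memories open, and also asked about the conditional states of~\cite{LS13}. For $\sigma=I/d$ the commutator in~\eqref{eq:ADOrule} vanishes and $\E_{a,\sigma}$ is a depolarizing channel. Its tensor powers are much better understood~\cite{King,MSW,BM26,SWTF}, and the conditional EPI reduces to concavity. For general $\sigma$ there is a real obstacle: the natural extension of~\eqref{eq:ADOmaj} to a system with a memory is false, already for two qubits (Appendix~\ref{apx:example}).

In this paper we prove~\eqref{eq:cEPI} for the partial swap when one input has an arbitrary quantum memory and the other has none. This is the case that arises for the channel $\E_{a,\sigma}$, and it gives an EPI for any number of entangled qudits sent through that channel. With two quantum memories we prove~\eqref{eq:cEPI} up to a dimension-free error of at most $\log 2$, and exactly for several classes of inputs. We also prove exact two-memory EPIs for conditional states and for the R\'enyi entropies of orders $2$ and $\infty$. The exact inequality~\eqref{eq:cEPI} for two \emph{arbitrary} quantum memories is not proved here.

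The proof with one memory has two steps. First, we show that~\eqref{eq:ADOmaj} has nothing to do with normalization: it holds for all positive operators with $\|\rho^{1/2}\sigma^{1/2}\|\le1$. Second, for each $t>0$ we find a congruence that brings $tI$ plus the output into this form. A congruence changes the spectrum but only rescales the determinant, and the determinants for all $t$ together determine the entropy. Comparing outputs through $\log\det(tI+\cdot)$ is also the method of Song, Wang, Tomamichel and Fang~\cite{SWTF} for depolarizing channels. The error bound for two memories uses Hein\"avaara's tracial joint spectral measures~\cite{Hei}.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional and logarithms are natural. The systems $A,B,C,D$ are copies of $\C^d$ with $d\ge2$, and the memories $E,F$ have arbitrary dimensions. Subscripts denote marginals, and identity factors are usually omitted. Throughout,
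\begin{equation}
  a\in[0,1],\qquad b:=1-a,\qquad c:=\sqrt{ab}.
\end{equation}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For Hermitian $X$, the vector $\lambda(X)$ lists the eigenvalues in non-increasing order, and $\Lambda_k(X)$ is the sum of the first $k$ of them. By Ky Fan's principle, $\Lambda_k(X)$ is the maximum of $\Tr PX$ over projectors $P$ of rank $k$. The symbol $\prec$ denotes majorization~\cite{Bhatia}.

The von Neumann entropy is $H(\rho)=-\Tr\rho\log\rho$, the conditional entropy is $H(A|E)=H(AE)-H(E)$, and $D(\rho\|\tau)=\Tr\rho(\log\rho-\log\tau)$. We always restrict a memory to the support of its marginal, so that $\rho_E$ is invertible. The \emph{conditional state}~\cite{LS13} of $\rho_{AE}$ is
\begin{equation}
  \rho_{A|E}:=\rho_E^{-1/2}\rho_{AE}\,\rho_E^{-1/2}.
\end{equation}
The sandwiched conditional R\'enyi entropy~\cite{MDSFT} of order $\alpha\ne1$ is $H_\alpha=(1-\alpha)^{-1}\log Q_\alpha$, where
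\begin{equation}\label{eq:Q}
  Q_\alpha(A|E):=\Tr\big(\rho_E^{\gamma}\rho_{AE}\,\rho_E^{\gamma}\big)^\alpha,\qquad \gamma:=\frac{1-\alpha}{2\alpha}.
\end{equation}
The order $\alpha=2$ is the collision entropy. The min-entropy is $H_\infty(A|E):=-\log\|\rho_{A|E}\|$. In these definitions the reference operator is the marginal $\rho_E$ itself and is not optimized.

The following class takes the place of the concave symmetric functions of~\cite{ADO}.

\begin{definition}\label{def:G}
Let $\G$ be the smallest class of functions $f:[0,\infty)\to\R$ that contains the affine functions and the functions $x\mapsto\log(t+x)$ for $t>0$, and is closed under non-negative linear combinations and pointwise limits.
\end{definition}

The class $\G$ contains $-x\log x$, the functions $x^\alpha$ for $0<\alpha<1$, and the functions $-x^\alpha$ for $1<\alpha\le2$. Indeed,
\begin{align}
  x-x\log x&=\int_0^\infty\Big[\log\Big(1+\frac xt\Big)-\frac{x}{1+t}\Big]dt,\\
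  x^\alpha&=k_\alpha\int_0^\infty\log\Big(1+\frac xt\Big)t^{\alpha-1}dt &&(0<\alpha<1),\\
  -x^\alpha&=k_\alpha\int_0^\infty\Big[\log\Big(1+\frac xt\Big)-\frac xt\Big]t^{\alpha-1}dt &&(1<\alpha<2),
\end{align}
with constants $k_\alpha>0$. The first identity is checked by differentiation and the others by scaling $t$. The function $-x^2$ is the limit as $\alpha\to2$.

\section{Main results}

Let $S$ be the swap of $A$ and $B$, and let $U_a=\sqrt a\,I+i\sqrt b\,S$ be the partial swap, regarded as a unitary from $AB$ to $CD$. For positive operators $X$ on $AE$ and $Y$ on $BF$, we define an operator on $CEF$ by
\begin{equation}\label{eq:def}
  X\boxplus_aY:=\Tr_D\big[U_a(X\x Y)U_a^\dagger\big].
\end{equation}
If $F$ is trivial and $Y=\sigma$ is a state, this is the channel $\E_{a,\sigma}$ acting on the part $A$ of $X$.

Our first theorem compares this channel with a process that keeps the input with probability $a$, replaces it by $\sigma$ with probability $b$, and announces which of the two happened.

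\begin{theorem}\label{thm:one}
For any state $\sigma$ on $\C^d$, any positive operator $X$ on $AE$, and any $f\in\G$,
\begin{equation}\label{eq:one}
  \Tr f\big(\E_{a,\sigma}(X)\big)\ \ge\ a\Tr f(X)+b\Tr f(\sigma\x X_E).
\end{equation}
\end{theorem}

Because the memory is arbitrary, it may contain other qudits, and the theorem can be iterated.

\begin{corollary}\label{cor:EPI}
Let $\rho$ be any state on $A_1\dots A_nE$, and send each $A_j$ through $\E_{a,\sigma_j}$, where $\sigma_1,\dots,\sigma_n$ are arbitrary qudit states. Then the outputs $C^n=C_1\dots C_n$ satisfy
\begin{equation}\label{eq:nEPI}
  H(C^n|E)\ \ge\ a\,H(A^n|E)+b\sum_{j=1}^nH(\sigma_j).
\end{equation}
For $n=1$ and $\sigma_1=\sigma$ we also have
\begin{align}
  Q_\alpha(C|E)&\ge a\,Q_\alpha(A|E)+b\Tr\sigma^\alpha&&\text{for }0<\alpha<1,\label{eq:Rlow}\\
  Q_\alpha(C|E)&\le a\,Q_\alpha(A|E)+b\Tr\sigma^\alpha&&\text{for }1<\alpha\le2.\label{eq:Rhigh}
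\end{align}
\end{corollary}

Since $Q_\alpha=e^{(1-\alpha)H_\alpha}$, the last two inequalities are EPIs in exponential form, and both bound the output entropy from below. Equality holds in the corollary when $\rho=\sigma_1\x\dots\x\sigma_n\x\rho_E$. Appendix~\ref{apx:example} shows that~\eqref{eq:Rhigh} fails for $2<\alpha<3$, so the interval $0<\alpha\le2$ cannot be enlarged.

We turn to two memories, and put
\begin{equation}
  \epsilon(a):=\min\{\log2,\ 4a(1-a)\}.
\end{equation}

\begin{theorem}\label{thm:two}
Let $\rho$ and $\sigma$ be any states on $AE$ and $BF$, and let $\omega=\rho\boxplus_a\sigma$.
\begin{enumerate}
\item[(i)] The conditional states satisfy
\begin{equation}
  \lambda(\omega_{C|EF})\prec a\,\lambda(\rho_{A|E}\x I_F)+b\,\lambda(I_E\x\sigma_{B|F}).
\end{equation}
\item[(ii)] For $\alpha=2$ and $\alpha=\infty$,
\begin{equation}
  e^{-H_\alpha(C|EF)}\ \le\ a\,e^{-H_\alpha(A|E)}+b\,e^{-H_\alpha(B|F)}.
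\end{equation}
\item[(iii)] The von Neumann entropy satisfies
\begin{equation}\label{eq:two}
  H(C|EF)\ \ge\ a\,H(A|E)+b\,H(B|F)-\epsilon(a).
\end{equation}
\item[(iv)] The term $\epsilon(a)$ in~\eqref{eq:two} can be dropped if one of $\rho,\sigma$ is pure, or if one of them is classical on its memory, or if both $\rho_E$ and $\sigma_F$ are maximally mixed on their supports.
\end{enumerate}
\end{theorem}

Here $\sigma$ is classical on its memory if $\sigma=\sum_jp_j\sigma_j\x\proj{j}$ for an orthonormal basis of $F$. In the first two cases of (iv) the other input is unrestricted. The third case includes every pair of Choi states of channels.

\begin{corollary}\label{cor:two}
Let $\rho$ and $\sigma$ be any states on $A^nE$ and $B^nF$. Apply $U_a$ to each pair $A_jB_j$ and discard $D^n$. Then
\begin{equation}
  H(C^n|EF)\ \ge\ a\,H(A^n|E)+b\,H(B^n|F)-n\,\epsilon(a).
\end{equation}
The last term can be dropped if $\sigma$ is diagonal in a product of orthonormal bases of $B_1,\dots,B_n,F$.
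\end{corollary}

Table~\ref{tab} summarizes these results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & No memory~\cite{ADO} & One memory & Two memories\\\hline
Majorization of states & holds & fails & fails\\
Majorization of conditional states & holds & holds & holds\\
von Neumann EPI & holds & holds & holds up to $\epsilon(a)$\\
R\'enyi EPI, orders proved & all & $(0,2]$ and $\infty$ & $2$ and $\infty$\\\hline
\end{tabular}
\caption{\label{tab}EPIs for the partial swap with arbitrary quantum memories.}
\end{table}

\section{The addition rule with memories}

\subsection{The output state}

We identify $A,B,C,D$ with each other, so that $X$ and $Y$ both act on $CEF$. We abbreviate
\begin{equation}
  \cX:=X\x Y_F,\qquad \cY:=X_E\x Y.
\end{equation}
Note that $X$ commutes with $\cX$, and $Y$ commutes with $\cY$.

\begin{lemma}\label{lem:formula}
For positive $X$ on $AE$ and $Y$ on $BF$,
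\begin{align}
  X\boxplus_aY&=a\cX+b\cY-ic\,[X,Y],\label{eq:out}\\
  \Tr_C\big[U_a(X\x Y)U_a^\dagger\big]&=b\cX+a\cY+ic\,[X,Y].\label{eq:comp}
\end{align}
The marginal of both operators on $EF$ is $X_E\x Y_F$.
\end{lemma}

\begin{proof}
For operators $x,y$ on $\C^d$ we have $\Tr_2[(x\x y)S]=xy$ and $\Tr_2[S(x\x y)]=yx$. The two products are exchanged if the first system is traced out instead. Expand $U_a$, and expand $X$ and $Y$ in product operators. The last statement holds because $U_a$ does not act on $EF$.
\end{proof}

Complex conjugation in a product basis reverses the sign of the commutator term and preserves all spectra. Hence all our inequalities hold for either sign. In particular, they apply to~\eqref{eq:comp}, and the two inputs can be interchanged together with $a$ and $b$.

\subsection{Compatible operators}

\begin{definition}
Positive operators $R$ and $T$ on the same space are \emph{compatible} if $\|R^{1/2}T^{1/2}\|\le1$, or equivalently if $T^{1/2}RT^{1/2}\le I$. For any $R$ and $T$ we write
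\begin{equation}
  R\star_aT:=aR+bT-ic\,[R,T].
\end{equation}
\end{definition}

Any two states are compatible, but compatible operators may have arbitrarily large norms. The next lemma is the operator form of weak monotonicity due to Lin, Kim and Hsieh~\cite{LKH}. We include a proof because it follows at once from the calculation above.

\begin{lemma}\label{lem:mono}
For any state $\sigma$ on $C$ and any positive $X$ on $CE$,
\begin{equation}\label{eq:sXs}
  \sigma X\sigma\le\sigma\x X_E.
\end{equation}
For any states $\rho$ on $CE$ and $\sigma$ on $CF$, the operators $\rho_{C|E}\x I_F$ and $I_E\x\sigma_{C|F}$ are compatible.
\end{lemma}

\begin{proof}
By continuity we may assume that all operators are invertible. For positive definite $X$ and $Y$,
\begin{equation}
  \begin{pmatrix}\cX&XY\\YX&\cY\end{pmatrix}
  =\Tr_B\left[\begin{pmatrix}I\\S\end{pmatrix}(X\x Y)\begin{pmatrix}I&S\end{pmatrix}\right]\ge0.
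\end{equation}
Taking the Schur complement gives $Y(X\x Y_F^{-1})Y\le X_E\x Y$. If $F$ is trivial and $Y=\sigma$, this is~\eqref{eq:sXs}. In general it says that $X\x Y_F^{-1}\le X_E\x Y^{-1}$. Take $X=\rho$ and $Y=\sigma$, and conjugate by $\rho_E^{-1/2}\x\sigma_F^{1/2}$. The result is $\rho_{C|E}\le\sigma_{C|F}^{-1}$ on $CEF$, which is compatibility.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

The main ingredient is the following extension of~\eqref{eq:ADOmaj}.

\begin{theorem}\label{thm:maj}
If $R$ and $T$ are compatible, then $R\star_aT\ge0$ and
\begin{equation}\label{eq:maj}
  \lambda(R\star_aT)\prec a\lambda(R)+b\lambda(T).
\end{equation}
In particular,
\begin{equation}\label{eq:det}
  \det(R\star_aT)\ge(\det R)^a(\det T)^b.
\end{equation}
\end{theorem}

We deduce Theorem~\ref{thm:one} first, and prove Theorem~\ref{thm:maj} afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
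For affine $f$, the two sides of~\eqref{eq:one} are equal. The inequality is preserved by non-negative combinations and pointwise limits of $f$. By Definition~\ref{def:G} it therefore suffices to show, for each $t>0$, that
\begin{equation}\label{eq:goal}
  \det\big(tI+\E_{a,\sigma}(X)\big)\ \ge\ \det(tI+X)^a\,\det(tI+\sigma\x X_E)^b.
\end{equation}
By continuity we may assume that $\sigma$ is invertible. Define
\begin{equation}
  M:=tI+X,\qquad N:=tI+\sigma\x X_E,\qquad G:=\sigma^{1/2}N^{-1/2}.
\end{equation}
The operators $\sigma$ and $N$ commute. Thus $G$ is positive definite and commutes with both of them. Put
\begin{equation}
  R:=GMG,\qquad T:=GNG=\sigma\x I_E.
\end{equation}
By~\eqref{eq:out} we have $tI+\E_{a,\sigma}(X)=aM+bN-ic\,[M,\sigma]$. Since $G[M,\sigma]G=[R,T]$, it follows that
\begin{equation}\label{eq:congr}
  G\big(tI+\E_{a,\sigma}(X)\big)G=R\star_aT.
\end{equation}
Next, $\sigma^2\le I$ and~\eqref{eq:sXs} give $\sigma M\sigma=t\sigma^2+\sigma X\sigma\le N$. Hence
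\begin{equation}
  T^{1/2}RT^{1/2}=N^{-1/2}\sigma M\sigma N^{-1/2}\le I,
\end{equation}
so $R$ and $T$ are compatible. Apply~\eqref{eq:det} to~\eqref{eq:congr}. Because $a+b=1$, the factor $(\det G)^2$ cancels, and we obtain~\eqref{eq:goal}.
\end{proof}

\begin{remark}
The congruence $G$ depends on $t$ and on the input. This explains how a majorization relation for the pair $(R,T)$ can yield the entropy inequality even though the spectrum of the actual output obeys no such relation.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
For any vector $v$, compatibility gives
\begin{equation}
  |\langle v,RTv\rangle|=\big|\langle R^{1/2}v,(R^{1/2}T^{1/2})T^{1/2}v\rangle\big|\le\|R^{1/2}v\|\,\|T^{1/2}v\|.
\end{equation}
Therefore
\begin{equation}
  \langle v,(R\star_aT)v\rangle\ge\big(\sqrt a\,\|R^{1/2}v\|-\sqrt b\,\|T^{1/2}v\|\big)^2\ge0,
\end{equation}
which proves positivity for every compatible pair.

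Now let $P$ be a projector of rank $k$. We replace $R$ and $T$ by smaller operators of rank at most $k$ that have the same action on the range of $P$. Let $\Pi_R$ and $\Pi_T$ be the projectors onto the ranges of $R^{1/2}P$ and $T^{1/2}P$, and set
\begin{equation}
  R':=R^{1/2}\Pi_RR^{1/2},\qquad T':=T^{1/2}\Pi_TT^{1/2}.
\end{equation}
Then $R'P=RP$ and $T'P=TP$. Consequently $PR'T'P=PRTP$, and
\begin{equation}\label{eq:same}
  P(R\star_aT)P=P(R'\star_aT')P.
\end{equation}
Moreover, $0\le R'\le R$ and $0\le T'\le T$. The quantity $\|R^{1/2}T^{1/2}\|^2=\|T^{1/2}RT^{1/2}\|$ is monotone in $R$, and by symmetry also in $T$. So $R'$ and $T'$ are compatible, and $R'\star_aT'\ge0$ by the first part of the proof. Since a commutator is traceless, \eqref{eq:same} yields
\begin{equation}
  \Tr P(R\star_aT)\le\Tr(R'\star_aT')=a\Tr\Pi_RR+b\Tr\Pi_TT\le a\Lambda_k(R)+b\Lambda_k(T).
\end{equation}
In the last step we used that $\Pi_R$ and $\Pi_T$ have rank at most $k$ and that $R,T\ge0$. Maximizing over $P$ gives the partial-sum inequalities in~\eqref{eq:maj}, and the total sums are equal.

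Finally, the product of the entries of a non-negative vector is Schur-concave. Hence
\begin{equation}
  \det(R\star_aT)\ge\prod_j\big(a\lambda_j(R)+b\lambda_j(T)\big)\ge\prod_j\lambda_j(R)^a\lambda_j(T)^b.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:EPI}]
Let $\Phi=\bigotimes_j\E_{a,\sigma_j}$. Apply Theorem~\ref{thm:one} to one qudit at a time, with all other systems serving as the memory. Replacing $A_j$ by $\sigma_j$ commutes with the channels on the other qudits, so for $f\in\G$ we get
\begin{equation}\label{eq:subsets}
  \Tr f\big(\Phi(\rho)\big)\ \ge\sum_{J\subseteq\{1,\dots,n\}}a^{|J|}b^{\,n-|J|}\,\Tr f\Big(\rho_{A_JE}\x\bigotimes_{j\notin J}\sigma_j\Big).
\end{equation}
Take $f(x)=-x\log x$ and subtract $H(E)$. This gives
\begin{equation}
  H(C^n|E)\ge\sum_Ja^{|J|}b^{\,n-|J|}H(A_J|E)+b\sum_jH(\sigma_j).
\end{equation}
We finish as in the proof of Shearer's inequality. The chain rule and strong subadditivity give $H(A_J|E)\ge\sum_{j\in J}H(A_j|A_{<j}E)$. Each $j$ lies in $J$ with probability $a$, so the average over $J$ is at least $aH(A^n|E)$. This proves~\eqref{eq:nEPI}.

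For the R\'enyi inequalities, take $X=\rho_E^\gamma\rho\,\rho_E^\gamma$ with $\gamma$ as in~\eqref{eq:Q}. Then $X_E=\rho_E^{1/\alpha}$, so $\Tr(\sigma\x X_E)^\alpha=\Tr\sigma^\alpha$. The channel commutes with operators on $E$ and preserves $\rho_E$, so $\Tr\E_{a,\sigma}(X)^\alpha=Q_\alpha(C|E)$. Now use Theorem~\ref{thm:one} with $f(x)=\pm x^\alpha$.
\end{proof}

\section{Two quantum memories}

In this section we prove Theorem~\ref{thm:two} and Corollary~\ref{cor:two}. The cases $a=0$ and $a=1$ are trivial, so we assume $0<a<1$. For $X=\rho$ and $Y=\sigma$, the deficit in~\eqref{eq:cEPI} is
\begin{equation}\label{eq:deficit}
  \delta:=H(C|EF)-aH(A|E)-bH(B|F)=H(\omega)-aH(\cX)-bH(\cY).
\end{equation}

\subsection{Conditional states and exact cases}

\begin{proof}[Proof of Theorem~\ref{thm:two}, parts (i) and (iv)]
Let $R=\rho_{C|E}\x I_F$ and $T=I_E\x\sigma_{C|F}$. The operator $\rho_E$ commutes with $\sigma_{CF}$, and $\sigma_F$ commutes with $\rho_{CE}$. Conjugating~\eqref{eq:out} by $(\rho_E\x\sigma_F)^{-1/2}$ therefore gives $\omega_{C|EF}=R\star_aT$. Lemma~\ref{lem:mono} and Theorem~\ref{thm:maj} now prove~(i).

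If both marginals are maximally mixed, then $\omega$, $\cX$ and $\cY$ are the same scalar multiple of $R\star_aT$, $R$ and $T$. So (i) reads $\lambda(\omega)\prec a\lambda(\cX)+b\lambda(\cY)$, and $\delta\ge0$ by Schur-concavity and concavity of the entropy.

If $\sigma=\sum_jp_j\sigma_j\x\proj j$, then $\omega=\sum_jp_j\E_{a,\sigma_j}(\rho)\x\proj j$, and we average~\eqref{eq:nEPI} with $n=1$ over $j$.

If $\sigma_{BF}$ is pure, let $K$ purify $\rho_{AE}$. The state on $CDEFK$ is pure, so $H(CEF)=H(DK)$. By~\eqref{eq:comp}, the state on $DK$ is $\E_{b,\sigma_B}(\rho_{AK})$ with the sign of the commutator reversed. Theorem~\ref{thm:one} gives
\begin{equation}
  H(DK)\ge bH(AK)+a\big(H(K)+H(B)\big)=bH(E)+a\big(H(AE)+H(F)\big).
\end{equation}
The right-hand side is $bH(\cY)+aH(\cX)$, so $\delta\ge0$. The cases with the hypothesis on $\rho$ follow by interchanging the inputs.
\end{proof}

\subsection{Collision entropy and min-entropy}

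The case $\alpha=\infty$ of part (ii) is the inequality for the largest eigenvalue in part (i). For $\alpha=2$ we need a commutator estimate. Define
\begin{equation}
  \Delta(X,Y):=\|\cX-\cY\|_2^2-\|[X,Y]\|_2^2.
\end{equation}
Since $\Tr\cX[X,Y]=\Tr\cY[X,Y]=0$, squaring~\eqref{eq:out} gives
\begin{equation}\label{eq:purity}
  \Tr(X\boxplus_aY)^2=a\Tr\cX^2+b\Tr\cY^2-ab\,\Delta(X,Y).
\end{equation}

\begin{lemma}\label{lem:comm}
For all positive $X$ on $CE$ and $Y$ on $CF$ we have $\Delta(X,Y)\ge0$.
\end{lemma}

To obtain part (ii) for $\alpha=2$, take $X=\rho_E^{-1/4}\rho\,\rho_E^{-1/4}$ and $Y=\sigma_F^{-1/4}\sigma\,\sigma_F^{-1/4}$. Then $\Tr X_E^2=\Tr Y_F^2=1$, so~\eqref{eq:purity} and the lemma give $Q_2(C|EF)\le aQ_2(A|E)+bQ_2(B|F)$, as required.

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
Expand $X=\sum_iX_i\x O_i$ and $Y=\sum_jY_j\x O_j'$ in orthonormal Hermitian operator bases of $E$ and $F$. The coefficients $X_i,Y_j$ are Hermitian operators on $C$, and
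\begin{equation}\label{eq:q}
  \Delta(X,Y)=\sum_{i,j}q(X_i,Y_j),\qquad q(h,k):=\|h\Tr k-k\Tr h\|_2^2-\|[h,k]\|_2^2.
\end{equation}

We first reduce to $d=2$. Let $\Pi$ be the projector onto the component of $(\C^d)^{\x4}$ with Young diagram $(2,2)$. By the character formula, $6\Pi$ is the sum of the identity and the three double transpositions, minus half the sum of the eight $3$-cycles. Let $S_{12}$ swap the first two factors. Multiplying out and taking traces along cycles, we find
\begin{align}
  6\Tr\big[(h\x h\x k\x k)S_{12}\Pi\big]
  ={}&\Tr h^2\,(\Tr k)^2+\Tr k^2\,(\Tr h)^2+2\Tr hkhk\nonumber\\
  &-2\Tr hk\,\Tr h\,\Tr k-2\Tr h^2k^2\ =\ q(h,k).
\end{align}
Let $P$ be a Haar-random projector of rank $2$ on $\C^d$. The operator $\Pi\int P^{\x4}dP$ commutes with all permutations and with $V^{\x4}$ for every unitary $V$. By Schur--Weyl duality it equals $\kappa\Pi$ for a scalar $\kappa$. We have $\kappa>0$, because the diagram $(2,2)$ occurs in $(\C^2)^{\x4}$. Since $P^{\x4}$ commutes with $S_{12}\Pi$, it follows that $\int q(PhP,PkP)\,dP=\kappa\,q(h,k)$. Hence
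\begin{equation}
  \kappa\,\Delta(X,Y)=\int\Delta(PXP,PYP)\,dP,
\end{equation}
and it suffices to treat qubits.

Let $d=2$, and put $\langle h,k\rangle:=\Tr h\Tr k-\Tr hk$. Write $h=\frac12(h_0I+\vec h\cdot\vec\sigma)$ in the Pauli basis, and likewise for $k$. Then $\langle h,k\rangle=\frac12(h_0k_0-\vec h\cdot\vec k)$ is a Lorentzian form, and
\begin{equation}
  q(h,k)=\tfrac12|k_0\vec h-h_0\vec k|^2-\tfrac12|\vec h\times\vec k|^2=2\big(\langle h,k\rangle^2-\langle h,h\rangle\langle k,k\rangle\big).
\end{equation}
Therefore
\begin{equation}
  \tfrac12\Delta(X,Y)=\sum_{i,j}\langle X_i,Y_j\rangle^2-t_Xt_Y,\qquad t_X:=\sum_i\langle X_i,X_i\rangle=\Tr X_E^2-\Tr X^2,
\end{equation}
with $t_Y$ defined in the same way. There is nothing to prove if $t_Xt_Y\le0$.

Suppose that $t_X,t_Y>0$. The real symmetric matrix $(\langle X_i,X_{i'}\rangle)$ has at most one positive eigenvalue, so its largest eigenvalue is at least its trace $t_X$. Thus there is a real unit vector $(u_i)$ for which $h=\sum_iu_iX_i$ satisfies $\langle h,h\rangle\ge t_X$. Choose $k$ for $Y$ in the same way. The ordinary Cauchy--Schwarz inequality, followed by the reverse one for timelike vectors, gives
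\begin{equation}
  \sum_{i,j}\langle X_i,Y_j\rangle^2\ge\langle h,k\rangle^2\ge\langle h,h\rangle\langle k,k\rangle\ge t_Xt_Y.
\end{equation}

Suppose finally that $t_X,t_Y<0$. Purify $X$ by a system $K$ and $Y$ by a system $L$, and let $X'$ and $Y'$ be the marginals on $AK$ and $BL$. Then $\Tr X'^2=\Tr X_E^2$ and $\Tr X_K'^2=\Tr X^2$, and similarly for $Y$. So $t_{X'}=-t_X>0$ and $t_{Y'}=-t_Y>0$. After $U_a$ is applied, the marginals on $CEF$ and on $DKL$ have the same purity. Evaluating the first by~\eqref{eq:purity}, and the second by the same calculation applied to~\eqref{eq:comp}, shows that $\Delta(X,Y)=\Delta(X',Y')$. This is non-negative by the previous case.
\end{proof}

\subsection{The von Neumann entropy}

After purification, the output is a superposition of two bipartite vectors whose entanglement entropies are $H(\cX)$ and $H(\cY)$. General bounds on the entanglement of a superposition~\cite{LPS,Gour} lose a multiplicative factor. Here the entropy is stationary at both ends of the interpolation, and we use this to reduce the loss to an additive constant. The tool is the following case of Hein\"avaara's theorem.

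\begin{theorem}[{Hein\"avaara~\cite[Theorem~1.4]{Hei}}]\label{thm:Hei}
For any Hermitian matrices $H_1,H_2$ of the same size there is a positive measure $\mu$ on $\R^2$ such that, for all $x,y\in\R$ and all $p>0$,
\begin{equation}
  \Tr|xH_1+yH_2|^p=p(p+1)\int|xu+yv|^p\,d\mu(u,v).
\end{equation}
\end{theorem}

We also need an inequality for the binary relative entropy $D(r\|a)=r\log\frac ra+(1-r)\log\frac{1-r}{1-a}$.

\begin{lemma}\label{lem:binary}
For $a,r\in(0,1)$ we have $D(r\|a)\ge2\sqrt{r(1-r)}\,D(a\|r)$.
\end{lemma}

\begin{proof}
As a function of $a$, the difference of the two sides vanishes at $a=r$ together with its derivative. Its second derivative is $\big(\sqrt r/a-\sqrt{1-r}/(1-a)\big)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}, part (iii)]
By continuity we may assume that $\rho$ and $\sigma$ have full rank. Let $\ket\psi_{AEK}$ and $\ket\phi_{BFL}$ be purifications. Regard the vectors $\ket\psi\ket\phi$ and $iS\ket\psi\ket\phi$ as matrices $Z_1$ and $Z_2$, with rows indexed by $CEF$ and columns by $DKL$. For real $\theta$, the matrix $Z_\theta=Z_1\cos\theta+Z_2\sin\theta$ satisfies
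\begin{equation}
  \omega_\theta:=Z_\theta Z_\theta^\dagger=\cX\cos^2\theta+\cY\sin^2\theta-i[\rho,\sigma]\sin\theta\cos\theta.
\end{equation}
This is a state for every $\theta$, and it equals $\omega$ when $(\cos\theta,\sin\theta)=(\sqrt a,\sqrt b)$.

Apply Theorem~\ref{thm:Hei} to $H_j=\big(\begin{smallmatrix}0&Z_j\\Z_j^\dagger&0\end{smallmatrix}\big)$. With $m:=3\mu$ and $z_\theta:=u\cos\theta+v\sin\theta$, we get
\begin{equation}\label{eq:moments}
  \Tr\omega_\theta^{p/2}=\frac{p(p+1)}6\int|z_\theta|^p\,dm\qquad(p>0).
\end{equation}
In particular, all positive moments of $|u|+|v|$ are finite, which justifies the differentiations under the integral below. The case $p=2$ gives
\begin{equation}\label{eq:second}
  \int u^2\,dm=\int v^2\,dm=1,\qquad\int uv\,dm=0.
\end{equation}
Differentiating~\eqref{eq:moments} in $p$ at $p=2$ gives
\begin{equation}\label{eq:Hrep}
  H(\omega_\theta)=-\frac53-\int z_\theta^2\log z_\theta^2\,dm.
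\end{equation}
The derivative of $H(\omega_\theta)$ at $\theta=0$ is $i\Tr([\rho,\sigma]\log\cX)$. It vanishes because $\rho$ commutes with $\cX$. The derivative at $\theta=\pi/2$ vanishes because $\sigma$ commutes with $\cY$. In view of~\eqref{eq:second} and~\eqref{eq:Hrep}, these two facts say that
\begin{equation}\label{eq:stationary}
  \int uv\log u^2\,dm=\int uv\log v^2\,dm=0.
\end{equation}
Here an integrand is understood to be zero where its prefactor vanishes.

Let $z=\sqrt a\,u+\sqrt b\,v$. By~\eqref{eq:deficit}, \eqref{eq:Hrep} and~\eqref{eq:stationary},
\begin{equation}\label{eq:deltaint}
  \delta=\int\Big[au^2\log u^2+bv^2\log v^2+2c\,uv\big(a\log u^2+b\log v^2\big)-z^2\log z^2\Big]dm.
\end{equation}
Away from the origin, introduce
\begin{equation}
  w:=au^2+bv^2,\qquad r:=\frac{au^2}w,\qquad s:=\frac{2c\,uv}w.
\end{equation}
Then $z^2=w(1+s)$ and $|s|=2\sqrt{r(1-r)}\le1$. The terms in $\log w$ cancel, and the integrand in~\eqref{eq:deltaint} becomes
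\begin{equation}
  w\big[D(r\|a)-s\,D(a\|r)-(1+s)\log(1+s)\big].
\end{equation}
If $r\in\{0,1\}$, then $s=0$ and the middle term is absent. Lemma~\ref{lem:binary} now gives
\begin{equation}
  \delta\ge-\int w\,(1+s)\log(1+s)\,dm.
\end{equation}
By~\eqref{eq:second} we have $\int w\,dm=1$ and $\int ws\,dm=0$. The bound $\log(1+s)\le\log2$ therefore yields $\delta\ge-\log2$. The bound $\log(1+s)\le s$ yields
\begin{equation}
  \delta\ge-\int ws^2\,dm=-4ab\int\frac{u^2v^2}{au^2+bv^2}\,dm\ge-4ab\int(bu^2+av^2)\,dm=-4ab.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The outputs $C_{<j}$ are obtained from $A_{<j}B_{<j}$ by a channel. The chain rule and data processing thus give
\begin{equation}
  H(C^n|EF)\ge\sum_{j=1}^nH(C_j|A_{<j}E\,B_{<j}F).
\end{equation}
Apply~\eqref{eq:two} to the $j$th term, with memories $A_{<j}E$ and $B_{<j}F$, and sum using the chain rule for the inputs. If $\sigma$ is diagonal in a product basis, then each memory $B_{<j}F$ is classical and part (iv) applies.
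\end{proof}

\section{Bounds on relative entropy and classical capacity}

We now apply Corollary~\ref{cor:EPI} to the channel $\Phi=\E_{a,\sigma}^{\x n}$.

\subsection{Contraction towards the fixed point}

Repeated use of $\E_{a,\sigma}$ describes a system that collides with a sequence of fresh particles in the state $\sigma$. This is the quantum homogenizer of~\cite{Ziman}. The EPI gives a complete strong data processing inequality for it, in the sense of~\cite{GR22}, with an explicit constant.

\begin{corollary}
For every full-rank qudit state $\sigma$, every $n$, and every state $\rho$ on $A^nE$,
\begin{equation}\label{eq:sdpi}
  D\big(\Phi(\rho)\,\|\,\sigma^{\x n}\x\rho_E\big)\le a\,D\big(\rho\,\|\,\sigma^{\x n}\x\rho_E\big).
\end{equation}
No smaller constant is valid for all $\sigma$.
\end{corollary}

\begin{proof}
The left-hand side is $-H(C^n|E)-\sum_j\Tr\E_{a,\sigma}(\rho_{A_j})\log\sigma$. The commutator does not contribute to the traces, so each of them equals $a\Tr\rho_{A_j}\log\sigma-bH(\sigma)$. Inserting~\eqref{eq:nEPI} gives~\eqref{eq:sdpi}.

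For the last claim take one qubit, with $\rho=\proj1$ and $\sigma=\diag(1-s,s)$. As $s\to0$, the input and output relative entropies are $\log(1/s)$ and $a\log(1/s)+O(1)$.
\end{proof}

After $k$ rounds of collisions the relative entropy has thus decreased by at least the factor $a^k$, whatever the initial entanglement among the qudits or with the memory.

\subsection{Classical communication}

In~\cite{ADO} the Holevo capacity of $\E_{a,\sigma}$ is bounded by $\log d-bH(\sigma)$. Corollary~\ref{cor:EPI} extends this bound to entangled codewords and to assisted codes. Let $C_\eta$ be the classical capacity when sender and receiver may share any state, independent of the message, whose part $E$ held by the receiver has entropy at most $\eta$ per channel use.

\begin{corollary}
For every qudit state $\sigma$ and every $\eta\ge0$,
\begin{equation}\label{eq:cap}
  C_\eta(\E_{a,\sigma})\le\log d-bH(\sigma)+a\eta.
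\end{equation}
Without assistance, any code for $n$ uses with $M=e^{nr}$ equiprobable messages succeeds with probability at most
\begin{equation}\label{eq:sc}
  \Big[e^{-(\alpha-1)(r-\log d)}\big(a+b\Tr\sigma^\alpha\big)\Big]^{n/\alpha}\qquad\text{for every }1<\alpha\le2.
\end{equation}
In particular, the success probability decays exponentially in $n$ at every rate $r>\log d-bH(\sigma)$.
\end{corollary}

\begin{proof}
The codewords $\rho^m_{A^nE}$ all have the same marginal on $E$. The Holevo quantity of the receiver's ensemble is therefore $H(C^n|E)$ for the average output, minus the average over $m$ of $H(C^n|E)$. The first term is at most $n\log d$. By~\eqref{eq:nEPI} and the inequality $H(A^n|E)\ge-H(E)$, the second is at least $nbH(\sigma)-an\eta$. The Holevo bound and Fano's inequality give~\eqref{eq:cap}.

For~\eqref{eq:sc} we follow the argument of K\"onig and Wehner~\cite{KW09}. Use~\eqref{eq:subsets} with $f(x)=-x^\alpha$ and trivial $E$. Since $\Tr\rho_{A_J}^\alpha\le1$, every output $\omega_m$ satisfies
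\begin{equation}
  \Tr\omega_m^\alpha\le(a+b\Tr\sigma^\alpha)^n.
\end{equation}
Let $\{L_m\}$ be the decoding measurement and let $\beta=\alpha/(\alpha-1)$. Then $\sum_m\Tr L_m^\beta\le d^n$, and H\"older's inequality gives
\begin{equation}
  \frac1M\sum_m\Tr L_m\omega_m\le\frac1M\,d^{n/\beta}\Big(M(a+b\Tr\sigma^\alpha)^n\Big)^{1/\alpha}.
\end{equation}
This is~\eqref{eq:sc}. The last claim follows from $\log(a+b\Tr\sigma^\alpha)=-(\alpha-1)bH(\sigma)+O((\alpha-1)^2)$.
\end{proof}

\begin{remark}
Whenever the Holevo capacity is known to be additive, the case $\eta=0$ of~\eqref{eq:cap} also follows from~\cite{ADO}. This is so for $\sigma=I/d$ by King's theorem~\cite{King}, and for the channels covered by Wu's recent additivity theorems~\cite{Wu}. The argument above does not use additivity, and the inequalities~\eqref{eq:nEPI} and~\eqref{eq:sdpi} also control the output for mixed inputs and in the presence of a memory.
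\end{remark}

\section{Summary and open questions}

We have shown that the qudit EPI survives conditioning on an arbitrary quantum memory attached to one input, and hence holds for entangled blocks of qudits sent through the partial swap channel. Majorization of the output spectrum does not survive. It is replaced by majorization for compatible operators, which applies to the conditional states directly and to the states themselves after a congruence. With two quantum memories the EPI holds exactly for the collision entropy and the min-entropy, and up to at most one bit for the von Neumann entropy.

\subsection{Open questions}

The main remaining question is whether $\epsilon(a)$ can be removed from~\eqref{eq:two} for all inputs. It would suffice to prove
\begin{equation}
  \det(tI+X\boxplus_aY)\ge\det(tI+\cX)^a\det(tI+\cY)^b\qquad\text{for all }t>0.
\end{equation}
Theorem~\ref{thm:one} proves this when $F$ is trivial, and Lemma~\ref{lem:comm} is its leading non-trivial order as $t\to\infty$. Our congruence uses that $\sigma$ commutes with its own memory marginal, which is a scalar when $F$ is trivial, and we do not know how to avoid this. One may also ask for conditional versions of the nonlinear inequalities of~\cite{ADO} for $e^{\kappa H}$ and the entropy photon number, with parameters that depend only on $d$.

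\appendix

\section{A qubit with a qubit memory}\label{apx:example}

We show that, for every $0<a<1$, the relation $\lambda(\E_{a,\sigma}(X))\prec a\lambda(X)+b\lambda(\sigma\x X_E)$ can fail, and that~\eqref{eq:Rhigh} can fail for each $2<\alpha<3$.

Let $A$ and $E$ be qubits, with $A$ written first. For $0<s<1/3$ take
\begin{equation}
  \sigma=\diag(1-s,\,s),\qquad X=(s^{-1}-1)\proj{00}+\proj v,\qquad\ket v=\ket{01}+\ket{10}.
\end{equation}
Then $X_E=\diag(s^{-1},1)$. The vector $\ket{00}$ is an eigenvector of each of $X$, $\sigma\x X_E$ and $\E_{a,\sigma}(X)$, with the same eigenvalue $s^{-1}-1$. This eigenvalue is the largest one in all three cases, and it cancels from both inequalities. On the span of $\ket{01},\ket{10},\ket{11}$ the output is
\begin{equation}
  \begin{pmatrix}1-bs&a+ic(1-2s)&0\\a-ic(1-2s)&1&0\\0&0&bs\end{pmatrix}.
\end{equation}
Since $a^2+c^2=a$, the remaining eigenvalues of the three operators tend, as $s\to0$, to
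\begin{equation}
  (2,0,0),\qquad(1,1,0),\qquad(1+\sqrt a,\ 1-\sqrt a,\ 0),
\end{equation}
respectively. Majorization would require $1+\sqrt a\le2a+b=1+a$, which is false.

For the R\'enyi inequality, consider
\begin{equation}
  \varphi(a):=(1+\sqrt a)^\alpha+(1-\sqrt a)^\alpha=2\sum_{k\ge0}\binom{\alpha}{2k}a^k.
\end{equation}
If $2<\alpha<3$, then every coefficient with $k\ge2$ is negative. So $\varphi$ is strictly concave on $[0,1]$, and $\varphi(a)>a\,2^\alpha+2b$. For small $s$ we conclude that
\begin{equation}
  \Tr\E_{a,\sigma}(X)^\alpha>a\Tr X^\alpha+b\Tr\sigma^\alpha\,\Tr X_E^\alpha.
\end{equation}
This inequality is homogeneous in $X$, so we may rescale $X$ to have $\Tr X_E^\alpha=1$. Then $\rho:=X_E^{-\alpha\gamma}XX_E^{-\alpha\gamma}$ is a state with $\rho_E=X_E^\alpha$ and $X=\rho_E^\gamma\rho\,\rho_E^\gamma$. This state violates~\eqref{eq:Rhigh}.

\end{document}
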